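# On the Complexity of Abduction between Existential Separation Logic Formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echenim, Iosif and Peltier proved that entailment between wand-free existential formulae of Separation Logic is in PSPACE, over both finite and infinite universes, and proposed to carry their method over to abduction. We determine how far it can be carried, for heaps with a fixed number $k\ge2$ of fields, when the anti-frame cannot refer to the bound variables of the left-hand side. Over infinite universes, solvability of bi-abduction between existential formulae is NEXPTIME-complete. The lower bound holds for symbolic heaps made of points-to atoms, equalities and disequalities, and existential anti-frames may have to be exponentially large. Over finite universes, where the anti-frame may fix the number of locations, bi-abduction is undecidable, even for symbolic heaps and a fixed left-hand side with one cell and one quantifier. Abduction without a frame is undecidable over infinite universes as well. This holds for wand-free existential formulae and, when $k=2$, for symbolic heaps with acyclic list segments whose second field is unconstrained.

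## 1 Introduction

Separation Logic [17] is an assertion language for programs that manipulate a heap of linked records. In the logic $\mathsf{SL}^k$, each record has $k$ fields. The formula $\phi*\psi$ describes a heap made of two disjoint parts satisfying $\phi$ and $\psi$, and the magic wand $\phi\mathrel{-\!\!*}\psi$ describes a heap that satisfies $\psi$ however it is completed by a model of $\phi$.

Assertions met in verification are typically *existential*, that is, of the form $\exists\mathbf x\,.\,\phi$ with $\phi$ quantifier-free. Refuting an entailment between two of them is a satisfiability problem with prefix $\exists^*\forall^*$. Echenim, Iosif and Peltier [8] showed that this problem is undecidable for $k\ge2$, and PSPACE-complete under restrictions on the wand that all wand-free formulae meet. They treat both an infinite and a finite supply of locations, by translating quantifier-free formulae into boolean combinations of *test formulae*. Their paper closes with the proposal to apply this translation to other problems, among them abduction.

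Given $A$ and $B$, *abduction* asks for an *anti-frame* $X$ such that $A*X$ is satisfiable and $A*X\models B$. *Bi-abduction* asks for $X$ and a *frame* $Y$ such that $A*X$ is satisfiable and $A*X\models B*Y$. It is the basic step of compositional shape analysis [7].

In an entailment, the quantifiers of $A$ can be dropped. In abduction they cannot, because $X$ could then constrain their values. The distinction matters when a bound variable stands for a value that no precondition controls, such as a nondeterministic input (see [18] for the difficulties that such values cause in analysers). A single anti-frame must then work for every value of the bound variables.

**Our contributions.** For every fixed $k\ge2$, we prove the following about the existence of solutions.

1. Over infinite universes, bi-abduction is NEXPTIME-complete for existential formulae, with no restriction on wands or negation. So is abduction with a positive right-hand side. Hardness holds for symbolic heaps without inductive predicates, followed on the right by $*\,\top$ in the case of abduction (Theorem 4). Existential anti-frames of exponential size may be needed (Theorem 5).
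2. Over finite universes, with anti-frames allowed to fix the size of the universe, bi-abduction is undecidable for symbolic heaps. The left-hand side can be fixed to be $\exists x\,.\,x\not\approx c\wedge c\mapsto(x,\dots,x)$ (Theorem 1). With no quantifier on the left, or with one field, the problem is decidable (Remark 1).
3. Over infinite universes, abduction is undecidable if the right-hand side is positive except for one negated points-to test (Theorem 2). For $k=2$, it is also undecidable for symbolic heaps with acyclic list segments whose second field is unconstrained (Theorem 3).

The table compares these results with those of [8], which give the first column.

| Formulae | Entailment | Bi-abduction, infinite | Abduction, infinite | Either problem, finite |
|---|---|---|---|---|
| symbolic heaps, optionally with $*\,\top$ | in PSPACE | NEXPTIME-complete | NEXPTIME-complete | undecidable |
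| wand-free existential | PSPACE-complete | NEXPTIME-complete | undecidable | undecidable |
| all existential | undecidable | NEXPTIME-complete | undecidable | undecidable |

Thus restricting the wand, which makes entailment decidable, has no effect on bi-abduction. There, decidability depends on whether the universe is infinite.

**Related Work.** Bi-abduction was introduced in [7], with heuristic algorithms. Gorogiannis, Kanovich and O'Hearn [10] showed that abduction for quantifier-free symbolic heaps with lists ranges from polynomial time to NP-complete. Pagel and Zuleger [15] study quantifier-free abduction under a modified semantics of $*$.

The closest lower bound we know is due to Brotherston, Gorogiannis and Kanovich [6]. For symbolic heaps with arrays and arithmetic, they prove that bi-abduction is NP-complete without quantifiers, and $\Pi_2^P$-hard with quantifiers on the right. The unspecified contents of their arrays play the adversarial role that bound variables play here. They observe that quantifier-free bi-abduction is simpler than entailment. With quantifiers on both sides the comparison is reversed, since entailment between our symbolic heaps is $\Pi_2^P$-complete over infinite universes [1].

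Theorem 2, the simplest of our results, is close to the undecidability of the prefix class $\exists^*\forall^*\exists^*$ [16] and to [8, Theorem 1]. Our proofs also borrow several ideas. The search tree of Lemma 1 resembles Monien's construction of representative families [13]. Simulating a disjunction with a table and dummy facts is a known device for conjunctive queries (see e.g. [11]). The additional difficulty in Lemma 3 is that an anti-frame could add rows to the table. Lemmas 4 and 5 combine Slobodskoi's theorem [19], an embedding of B. H. and H. Neumann [14], and an enumeration of partial permutations in the manner of Bridson and Wilton [5].

## 2 Preliminaries

We write $[1,n]$ for $\{1,\dots,n\}$, $\mathbb Z_n$ for the integers modulo $n$, and $\|S\|$ for the cardinality of $S$. The integer $k$ is never part of the input.

### 2.1 Separation Logic

We follow the conventions of [8]. Formulae of $\mathsf{SL}^k$ are built from $\top$, $\bot$, $\mathsf{emp}$, $x\approx y$ and $x\mapsto(y_1,\dots,y_k)$, using $\wedge,\vee,\neg,*,\mathrel{-\!\!*}$ and $\exists$. We write $\mathsf{size}(\phi)$ for the length of $\phi$ and $\mathsf{var}(\phi)$ for its set of free variables. An underscore stands for a fresh existentially quantified variable.

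A *structure* $(\mathfrak U,\mathfrak s,\mathfrak h)$ consists of a nonempty countable universe $\mathfrak U$ of locations, a store $\mathfrak s$ mapping variables to locations, and a *heap* $\mathfrak h$, which is a finite partial map from $\mathfrak U$ to $\mathfrak U^k$. The structure is finite or infinite according to $\mathfrak U$. We view a heap as a set of *cells*, each with an *address* and $k$ *fields*. The set of its addresses is $\mathrm{dom}(\mathfrak h)$, and $\mathrm{loc}(\mathfrak h)$ is the set of all locations that occur in it. Heaps are *disjoint* if their domains are, and their union is then written with $\uplus$.

When $\mathfrak U$ and $\mathfrak s$ are understood, we write $\mathfrak h\models\phi$. Equality and the classical connectives have their usual meaning, and:

- $\mathfrak h\models\mathsf{emp}$ iff $\mathfrak h=\emptyset$;
- $\mathfrak h\models x\mapsto\mathbf y$ iff $\mathfrak h$ is the single cell with address $\mathfrak s(x)$ and fields $\mathfrak s(\mathbf y)$;
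- $\mathfrak h\models\phi*\psi$ iff $\mathfrak h=\mathfrak h_1\uplus\mathfrak h_2$ with $\mathfrak h_1\models\phi$ and $\mathfrak h_2\models\psi$;
- $\mathfrak h\models\phi\mathrel{-\!\!*}\psi$ iff $\mathfrak h\uplus\mathfrak g\models\psi$ for every $\mathfrak g\models\phi$ disjoint from $\mathfrak h$.

Satisfaction is invariant under bijective renaming of locations. We often use this together with the fact that an injection between finite subsets of two universes of equal cardinality extends to a bijection.

The test formula $x\hookrightarrow\mathbf y$ abbreviates $x\mapsto\mathbf y*\top$. The test formulae $\mathsf{alloc}(x)$, $|h|\ge n$ and $|U|\ge n$ of [8] are quantifier-free formulae expressing $\mathfrak s(x)\in\mathrm{dom}(\mathfrak h)$, $\|\mathfrak h\|\ge n$ and $\|\mathfrak U\|\ge n$, respectively. We use the following form of [8, Lemmas 5–8 and Corollary 1].

**Proposition 1 ([8]).** *Given a quantifier-free formula $\phi$, one can compute in exponential time a boolean combination of formulae $x\approx y$, $x\hookrightarrow\mathbf y$, $\mathsf{alloc}(x)$ and $|h|\ge n$ that is equivalent to $\phi$ on infinite structures. Its variables belong to $\mathsf{var}(\phi)$, and its integers $n$ are at most a bound $\mathcal M(\phi)=\mathcal O(\mathsf{size}(\phi)^2)$.*

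An *existential formula* has the form $\exists\mathbf x\,.\,\phi$ with $\phi$ quantifier-free, and may have free variables. It is *positive* if $\phi$ is built from $\top$, $\mathsf{emp}$, equalities, disequalities and points-to atoms using $\wedge$, $\vee$ and $*$.

A *symbolic heap* is a formula $\exists\mathbf x\,.\,\Pi\wedge\Sigma$, where $\Pi$ is a conjunction of equalities and disequalities and $\Sigma$ is a separating conjunction of points-to atoms. A separating conjunction of symbolic heaps is identified with the symbolic heap obtained by moving the quantifiers and the (dis)equalities to the front.

For $k=2$, a *symbolic heap with lists* may also have atoms $\mathsf{ls}(x,y)$ in $\Sigma$. As in [3], segments are acyclic and only the link field is constrained:
$$\mathsf{ls}(x,y)\ \equiv\ (x\approx y\wedge\mathsf{emp})\ \vee\ \exists u\,.\,x\not\approx y\wedge x\mapsto(u,\_)*\mathsf{ls}(u,y).$$
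In particular, a model of $\mathsf{ls}(x,y)$ has no cell at $\mathfrak s(y)$.

### 2.2 Abduction

For $\dagger\in\{\mathit{fin},\mathit{inf}\}$, a $\dagger$-structure is a finite or an infinite structure, respectively, and $\models^\dagger$ denotes entailment over $\dagger$-structures.

**Definition 1.** A $\dagger$-solution of the *abduction problem* $(A,B)$ is a formula $X$ such that $A*X$ holds in some $\dagger$-structure and $A*X\models^\dagger B$. A $\dagger$-solution of the *bi-abduction problem* $(A,B)$ is a pair $(X,Y)$ such that $X$ is a $\dagger$-solution of the abduction problem $(A,B*Y)$. *Finite* and *infinite (bi-)abduction* ask whether such a solution exists.

Since $B*Y\models B*\top$, the bi-abduction problem $(A,B)$ is solvable iff the abduction problem $(A,B*\top)$ is.

*Example 1.* Let $A=\exists x\,.\,c\mapsto(x,x)$ and $B=\exists x\exists y\,.\,x\not\approx y\wedge c\mapsto(x,x)*y\mapsto(c,c)$. The anti-frame $y_1\mapsto(c,c)$ does not suffice, because $x$ may equal $y_1$. The anti-frame $y_1\mapsto(c,c)*y_2\mapsto(c,c)$ does, with the frame $\_\mapsto(c,c)$. ∎

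## 3 Witnesses for Abduction Problems

We first replace the search for a formula by the search for a structure.

**Definition 2.** Let $(A,B)$ be an abduction problem. A *challenge* to $(\mathfrak U,\mathfrak s,\mathfrak h)$ is a heap $\mathfrak g\models A$ disjoint from $\mathfrak h$. The structure is a *witness* for $(A,B)$ if it has a challenge and $\mathfrak h\uplus\mathfrak g\models B$ for every challenge $\mathfrak g$. A location is *named* if it is the value of a free variable of $A$ or $B$.

**Proposition 2.** *An abduction problem has a $\dagger$-solution iff some $\dagger$-structure is a witness for it. The solution can then be taken to be a symbolic heap, conjoined with a constraint on $|U|$ if $\dagger=\mathit{fin}$.*

*Proof.* Let $X$ be a solution. Split a model of $A*X$ into $\mathfrak g\models A$ and $\mathfrak h\models X$. Then $\mathfrak h$ is a witness.

Conversely, let $(\mathfrak U,\mathfrak s,\mathfrak h)$ be a witness. Take a variable $z_\ell$ for each location $\ell$ that is named or belongs to $\mathrm{loc}(\mathfrak h)$. Let $X$ state that there exist pairwise distinct $z_\ell$ such that $x\approx z_{\mathfrak s(x)}$ for each free variable $x$ of the problem, and such that the heap consists of the cells corresponding to those of $\mathfrak h$. If $\|\mathfrak U\|=n$ is finite, add $|U|\ge n\wedge\neg|U|\ge n+1$. The witness satisfies $X$, and every $\dagger$-model of $X$ is a renaming of it, as far as the free variables of the problem are concerned. Hence $X$ is a solution. □

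If $A$ and $B$ are symbolic heaps and $X$ is built in this way for $(A,B*\top)$, then all models of $A*X$ have the same number of cells, and so do all models of $B$. The frame $\top$ can therefore be replaced by a fixed number of atoms $\_\mapsto(\_,\dots,\_)$. So, for symbolic heaps, infinite bi-abduction is the usual problem in which $X$ and $Y$ are symbolic heaps too. Finite bi-abduction asks whether the usual problem is solvable in a memory of some finite size.

*Remark 1.* Let $A=\exists\mathbf x\,.\,\phi$ be a symbolic heap and let $B=\exists\mathbf y\,.\,\psi$ be existential, with bound variables renamed apart. Each store admits at most one heap satisfying $\phi$. The witnesses for $(A,B)$ are therefore the models of
$$\big(\exists\mathbf x\,.\,\neg(\phi\mathrel{-\!\!*}\bot)\big)\ \wedge\ \forall\mathbf x\exists\mathbf y\,.\,(\phi\mathrel{-\!\!*}\psi).$$
For $k=1$, finite and infinite satisfiability of prenex formulae are decidable [9]. If $\mathbf x$ is empty, the formula is existential, and both problems are decidable for every $k$ [8]. ∎

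### 3.1 Small Witnesses

All structures in this subsection are infinite. For an existential formula $A=\exists\mathbf x\,.\,\phi$, let $N(A)=\|\mathsf{var}(\phi)\|+\mathcal M(\phi)$, which is $\mathcal O(\mathsf{size}(A)^2)$.

**Proposition 3.** *If $A$ is existential and $\mathfrak h\models A$, then there is $\mathfrak h_0\subseteq\mathfrak h$ with at most $N(A)$ cells such that $\mathfrak h'\models A$ whenever $\mathfrak h_0\subseteq\mathfrak h'\subseteq\mathfrak h$.*

*Proof.* Fix values of $\mathbf x$ that satisfy $\phi$. Let $\mathfrak h_0$ contain the cells of $\mathfrak h$ whose addresses are values of variables of $\phi$, together with any $\min(\|\mathfrak h\|,\mathcal M(\phi))$ cells of $\mathfrak h$. Then $\mathfrak h'$ and $\mathfrak h$ agree on all the test formulae of Proposition 1. □

**Definition 3.** Given a store, a heap *forces* $B$ if every heap containing it satisfies $B$. The formula $B$ is *$b$-monotone* if, for every store, each heap with more than $b$ cells that satisfies $B$ has a subheap with at most $b$ cells that forces $B$.

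**Proposition 4.** *Let $B$ be existential. Then $B*\top$ is $N(B)$-monotone. If $B$ is positive and has $b$ occurrences of points-to atoms, then $B$ is $b$-monotone.*

*Proof.* The first claim follows from Proposition 3. For the second, fix values of the bound variables, and let $b(\phi)$ count the points-to atoms of $\phi$. We show by induction on $\phi$ that, if $\mathfrak h\models\phi$, then either (i) $\|\mathfrak h\|\le b(\phi)$, or (ii) a subheap with at most $b(\phi)$ cells forces $\phi$.

Points-to atoms and $\mathsf{emp}$ satisfy (i). The other atoms and the disequalities satisfy (ii), with the empty subheap. Disjunction is immediate. For a conjunction, (i) holds if it holds for one conjunct, and otherwise the union of the two subheaps gives (ii).

Let $\mathfrak h=\mathfrak h_1\uplus\mathfrak h_2$ with $\mathfrak h_i\models\phi_i$. If (i) holds on both sides, it holds for $\phi_1*\phi_2$. Otherwise, say that $\mathfrak h_1'\subseteq\mathfrak h_1$ forces $\phi_1$ as in (ii). Under either alternative, some $\mathfrak h_2'\subseteq\mathfrak h_2$ with at most $b(\phi_2)$ cells satisfies $\phi_2$. Any heap containing $\mathfrak h_1'\uplus\mathfrak h_2'$ splits into $\mathfrak h_2'$ and a heap containing $\mathfrak h_1'$, which gives (ii). □

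The next lemma is where an infinite universe is needed. Intuitively, we answer a challenge as if its unnamed locations were all fresh. This can fail only if the answer uses one of them. In that case we take the location into account and try again, which can happen only once per location.

**Lemma 1.** *There is a polynomial $p$ with the following property. If $A$ is existential, $B$ is $b$-monotone and $(A,B)$ has an infinite witness, then it has one with at most $2^{p(\mathsf{size}(A)+\mathsf{size}(B)+b)}$ cells.*

*Proof.* Let $(\mathfrak U,\mathfrak s,\mathfrak h)$ be a witness. We may assume $\|\mathfrak h\|>b$. Call a heap *small* if it has at most $N(A)$ cells. A small heap involves at most $m=(k+1)N(A)$ locations. Fix a set $F$ of $m$ locations that are neither named nor in $\mathrm{loc}(\mathfrak h)$. For each challenge $\mathfrak g$ to $\mathfrak h$, monotonicity gives a heap $\omega(\mathfrak g)\subseteq\mathfrak h$ with at most $b$ cells such that $\omega(\mathfrak g)\uplus\mathfrak g$ forces $B$.

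We build a tree whose nodes are labelled by sets of locations.

- The label $W_0$ of the root consists of the named locations and the addresses of $b+1$ cells of $\mathfrak h$.
- A node of depth at most $m$ with label $W$ has one child for each small challenge $\mathfrak g$ to $\mathfrak h$ such that $\mathrm{loc}(\mathfrak g)\subseteq W\cup F$. This child is labelled $W\cup\mathrm{loc}(\omega(\mathfrak g))$.

Every label is disjoint from $F$ and has at most $w=\|W_0\|+(m+1)(k+1)b$ elements. Every node has at most $(w+m+1)^m$ children, and the depth is at most $m+1$. Let $\mathfrak h'$ consist of the cells of $\mathfrak h$ whose addresses occur in some label. Its size is within the required bound.

We show that $\mathfrak h'$ is a witness. Every challenge to $\mathfrak h$ is a challenge to $\mathfrak h'$, so one exists. By Proposition 3, every challenge to $\mathfrak h'$ contains a small one. It therefore suffices to prove that $\mathfrak h'\uplus\mathfrak g$ forces $B$ for each small challenge $\mathfrak g$ to $\mathfrak h'$.

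We follow a branch $W_0\subseteq\dots\subseteq W_{m+1}$ of the tree. Given $W_i$ with $i\le m$, let $\pi_i$ be an injection on $W_i\cup\mathrm{loc}(\mathfrak g)$ that is the identity on $W_i$ and sends $\mathrm{loc}(\mathfrak g)\setminus W_i$ into $F$. Let $\mathfrak g_i=\pi_i(\mathfrak g)$. Then $\mathfrak g_i\models A$, because $\pi_i$ fixes the named locations. The addresses of $\mathfrak g_i$ lie in $F$ or in $\mathrm{dom}(\mathfrak g)\cap W_i$. Since $\mathrm{dom}(\mathfrak h)\cap W_i\subseteq\mathrm{dom}(\mathfrak h')$, none of them is in $\mathrm{dom}(\mathfrak h)$. Thus $\mathfrak g_i$ is a small challenge to $\mathfrak h$, and it determines a child with label $W_{i+1}=W_i\cup\mathrm{loc}(\omega(\mathfrak g_i))$.

Since $\|\mathrm{loc}(\mathfrak g)\|\le m$, there is $i\le m$ such that $\mathrm{loc}(\mathfrak g)\cap W_{i+1}=\mathrm{loc}(\mathfrak g)\cap W_i$. The set $W_{i+1}\setminus W_i$ then meets neither $\mathrm{loc}(\mathfrak g)$ nor $F$. Hence $\pi_i$ extends to a permutation $\pi$ of $\mathfrak U$ that is the identity on $W_{i+1}$. We have $\omega(\mathfrak g_i)\subseteq\mathfrak h'$ and
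$$\pi\big(\omega(\mathfrak g_i)\uplus\mathfrak g\big)=\omega(\mathfrak g_i)\uplus\mathfrak g_i .$$
The right-hand side forces $B$. So does $\omega(\mathfrak g_i)\uplus\mathfrak g$, by invariance, and therefore so does $\mathfrak h'\uplus\mathfrak g$. □

**Lemma 2.** *Infinite bi-abduction between existential formulae is in NEXPTIME. So is infinite abduction with an existential left-hand side and a positive right-hand side.*

*Proof.* By Propositions 2 and 4, in both cases we must decide whether $(A,B)$ has an infinite witness, where $A$ and $B$ are existential and $B$ is $b$-monotone for a polynomially bounded $b$. We guess a store and a heap $\mathfrak h$ within the bound of Lemma 1.

Let $n=N(A)+b+1$. To check the guess, it suffices to examine challenges with at most $n$ cells. Indeed, by Proposition 3, a larger challenge $\mathfrak g$ contains a challenge $\mathfrak g'$ with exactly $n$ cells. If $\mathfrak h\uplus\mathfrak g'\models B$, then $\mathfrak h\uplus\mathfrak g\models B$ by monotonicity.

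Up to renaming, a heap with at most $n$ cells uses only named locations, locations of $\mathfrak h$, and $(k+1)n$ fixed further locations. There are exponentially many such heaps $\mathfrak g$. For each of them, we evaluate $A$ on $\mathfrak g$ and, if $\mathfrak g$ is a challenge, $B$ on $\mathfrak h\uplus\mathfrak g$. To do so, we try all values of the bound variables, up to renaming of unused locations, and apply Proposition 1. The whole check takes exponential time. □

## 4 From Disjunctions to Symbolic Heaps

From now on, formulae are written for $k=2$. A symbolic heap is *anchored* if the address of each of its atoms is a free variable. For a given store, all its models then have the same domain.

*Remark 2.* For $k>2$, read $x\mapsto(y,z)$ as $x\mapsto(y,z,\dots,z)$. Except in Theorem 3, which concerns $k=2$ only, our left-hand sides are anchored, and our right-hand sides are existentially quantified boolean combinations of equalities and formulae $\Sigma*\top$. Padding the cells of a witness with two fields gives a witness with $k$ fields. Conversely, cells of any other shape can be deleted from a witness, because no atom matches them and their deletion creates no new challenge. So these lower bounds hold for all $k\ge2$. ∎

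A symbolic heap with lists is *rooted* if its spatial atoms can be ordered so that the address of each points-to atom, and both arguments of each list atom, are free or occur in an earlier points-to atom. Following this order shows that, given a store and a heap, at most one subheap satisfies a rooted formula.

We now remove a disjunction $B_1\vee\dots\vee B_r$ from a right-hand side. The new right-hand side asks for all the $B_i$ at once. The left-hand side supplies a dummy model of each $B_i$, and a table whose $j$-th row directs $B_j$ to the real heap and the other disjuncts to their dummies. Each row is marked with a location chosen by a quantifier on the left. A witness cannot anticipate this choice, so it cannot supply rows of its own.

**Lemma 3.** *Let $A$ be an anchored symbolic heap. Let $B=B_1\vee\dots\vee B_r$, where the $B_i$ are rooted symbolic heaps with lists, each given together with an infinite model having exactly $n$ cells. One can compute in polynomial time an anchored symbolic heap $A'$, with one more bound variable than $A$, and a symbolic heap $B'$, with lists only if $B$ has lists, such that:*

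1. *every infinite witness for $(A,B)$ becomes one for $(A',B')$, for suitable values of the new free variables;*
2. *every infinite witness for $(A',B')$ is one for $(A,B)$.*

*The same holds for the problems $(A,B*\top)$ and $(A',B'*\top)$.*

*Proof.* Let $\mathbf z$ list the free variables of $B$, and let $(\mathfrak s_j,\mathfrak h_j)$ be the given model of $B_j(\mathbf z)$. For each $j$, introduce a new free variable for each location in $\mathrm{loc}(\mathfrak h_j)\cup\mathfrak s_j(\mathbf z)$. In these variables, let $D_j$ be the separating conjunction that describes $\mathfrak h_j$, let $\mathbf d_j$ be the tuple corresponding to $\mathfrak s_j(\mathbf z)$, and let $\mathbf a_j$ list the $n$ addresses of $\mathfrak h_j$. Put
$$\mathbf v_j=(\mathbf d_1,\dots,\mathbf d_{j-1},\mathbf z,\mathbf d_{j+1},\dots,\mathbf d_r,\mathbf a_j).$$
These tuples have a common length $L$. For $\mathbf t=(t_0,\dots,t_L)$ and $\mathbf v=(v_1,\dots,v_L)$, define
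$$\mathsf{row}(\mathbf t,\sigma,\mathbf v)=t_0\mapsto(\sigma,t_1)*t_1\mapsto(v_1,t_2)*\dots*t_{L-1}\mapsto(v_{L-1},t_L)*t_L\mapsto(v_L,t_L).$$
Take further new free variables $\kappa,\mathbf t_1,\dots,\mathbf t_r$, and let $\Delta$ state that all the new free variables are pairwise distinct. We define:
$$\begin{aligned}
G(\sigma)&=\Delta\wedge\kappa\mapsto(\kappa,\sigma)*\mathop{\ast}_{j=1}^r\mathsf{row}(\mathbf t_j,\sigma,\mathbf v_j)*\mathop{\ast}_{j=1}^rD_j,\\
A'&=A*\exists\sigma\,.\,G(\sigma),\\
B'&=\exists\sigma\,\exists\mathbf u_1\dots\mathbf u_r\,\exists\mathbf w_1\dots\mathbf w_r\,.\ \kappa\mapsto(\kappa,\sigma)*\mathop{\ast}_{j=1}^r\mathsf{row}(\mathbf u_j,\sigma,\mathbf w_j)\\
&\qquad\qquad*\mathop{\ast}_{i=1}^rB_i(\mathbf z_i)*\mathop{\ast}_{l=1}^ne_l\mapsto(\_,\_),
\end{aligned}$$
where the tuple of bound variables $\mathbf w_1$ is written as $(\mathbf z_1,\dots,\mathbf z_r,e_1,\dots,e_n)$.

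Fix an infinite universe and a store satisfying $\Delta$. Let $\gamma_\ell$ be the unique heap that satisfies $G(\sigma)$ when $\sigma$ has value $\ell$. Its domain does not depend on $\ell$. Its part described by $D_i$ is a renaming of $\mathfrak h_i$, hence satisfies $B_i(\mathbf d_i)$. We claim that, for every heap $\mathfrak f$ disjoint from $\gamma_\ell$:

- (a) if $\mathfrak f\models B$, then $\mathfrak f\uplus\gamma_\ell\models B'$;
- (b) if $\ell$ is neither named nor in $\mathrm{loc}(\mathfrak f)$, then every subheap of $\mathfrak f\uplus\gamma_\ell$ that satisfies $B'$ has the form $\mathfrak f'\uplus\gamma_\ell$ with $\mathfrak f'\models B$.

For (a), let $\mathfrak f\models B_j$. Match the first row of $B'$ with the $j$-th row of $\gamma_\ell$, and the remaining rows in any order. Match $B_j$ with $\mathfrak f$, each other $B_i$ with $D_i$, and the atoms at $e_1,\dots,e_n$ with $D_j$.

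For (b), the cell at $\kappa$ gives $\sigma$ the value $\ell$. The only cells of $\mathfrak f\uplus\gamma_\ell$ whose first field is $\ell$ are the first cells of the $r$ rows. Hence the rows of $B'$ match those of $\gamma_\ell$ in some order, and $\mathbf w_1$ has the value of some $\mathbf v_j$. For $i\neq j$, the conjunct $B_i(\mathbf z_i)$ must then match $D_i$, because $B_i$ is rooted. The atoms at $e_1,\dots,e_n$ match $D_j$. This uses all of $\gamma_\ell$. The remaining conjunct $B_j(\mathbf z_j)$, in which $\mathbf z_j$ has the value of $\mathbf z$, therefore matches a subheap $\mathfrak f'$ of $\mathfrak f$.

To prove (1), give the new variables distinct values that are not already named and lie outside $\mathrm{loc}(\mathfrak h)$. Since $A$ is anchored, the challenges for $A'$ are exactly the heaps $\mathfrak g\uplus\gamma_\ell$, where $\mathfrak g$ is a challenge for $A$. We conclude by (a), applied to $\mathfrak h\uplus\mathfrak g$ or, in the case of $B*\top$, to a subheap of it.

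To prove (2), let $\mathfrak g_0\uplus\gamma_{\ell_0}$ be a challenge for $A'$. Then $\Delta$ holds and $\mathfrak g_0$ is a challenge for $A$. Any challenge $\mathfrak g$ for $A$ has the same domain as $\mathfrak g_0$, so $\mathfrak g\uplus\gamma_\ell$ is a challenge for $A'$ for every $\ell$. Choose $\ell$ neither named nor in $\mathrm{loc}(\mathfrak h\uplus\mathfrak g)$, and apply (b) to $\mathfrak f=\mathfrak h\uplus\mathfrak g$. This gives $\mathfrak f\models B$ or $\mathfrak f\models B*\top$, as required. □

## 5 Abduction in $\mathsf{SL}^k$

We begin with the undecidable cases, and then show that the bounds of §3.1 are tight.

### 5.1 Undecidability over Finite Universes

An *instance* consists of words $r_1,\dots,r_m,w$ over $n$ letters and their inverses. It is *finitely solvable* if the letters can be interpreted in a finite group so that $r_1=\dots=r_m=1$ and $w\ne1$. Slobodskoi [19] proved that finite solvability is undecidable. Since we have only two fields, we need the case of two letters, which follows from the construction of [14].

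**Lemma 4.** *Finite solvability is undecidable for instances over two letters $g,t$.*

*Proof.* Write $[u,v]=uvu^{-1}v^{-1}$. Given an instance over $n$ letters, replace its $j$-th letter by
$$w_j=[\,g,\ t^{2^j-1}g\,t^{1-2^j}\,].$$
A solution of the new instance clearly gives one of the old. For the converse, let $a_1,\dots,a_n$ be elements of a finite group $Q$. It suffices to embed $Q$ in a finite group with elements $g,t$, so that $a_j$ is sent to $w_j$.

Recall that the wreath product $K\wr\mathbb Z_L$ is generated by the group of functions $f:\mathbb Z_L\to K$ and a *shift* $t$ of order $L$, with $(tft^{-1})(i)=f(i+1)$. Let $K=Q\wr\mathbb Z_{\|Q\|}$, with shift $s$, and let $f_j(i)=a_j^i$. Then $[s,f_j]$ is the constant function with value $a_j$.

Now consider $K\wr\mathbb Z_L$ for $L=2^{n+1}$, with shift $t$. Define $g(1)=s$ and $g(2^j)=f_j$ for $1\le j\le n$, and let $g$ be trivial elsewhere. Then $w_j(i)=[g(i),g(i+2^j-1)]$. The nonzero differences between $2^0,\dots,2^n$ are pairwise distinct modulo $L$. Hence $w_j(i)$ is trivial for $i\neq1$, and $w_j(1)=[s,f_j]$. Embedding $Q$ in $K$ as the constant functions, and $K$ in $K\wr\mathbb Z_L$ as coordinate $1$, thus sends $a_j$ to $w_j$. □

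**Definition 4.** A *pattern* $P$ is a finite set $V$ with a root $v_0$ and two partial injections $\delta_1,\delta_2:V\rightharpoonup V$, each having $v_0$ in its image. It *occurs at* $\ell$ in $\mathfrak h$ if there is an injection $\mu:V\to\mathrm{dom}(\mathfrak h)$ such that $\mu(v_0)=\ell$ and the $i$-th field of $\mu(v)$ is $\mu(\delta_i(v))$ whenever $\delta_i(v)$ is defined. It *covers* $\mathfrak h$ if $\mathfrak h$ is nonempty and $P$ occurs at every address of $\mathfrak h$.

**Proposition 5.** *If a pattern covers $\mathfrak h$, then each of the two fields defines a permutation of $\mathrm{dom}(\mathfrak h)$.*

*Proof.* Since $v_0$ is in the image of $\delta_i$, every address is the $i$-th field of some cell. There are as many cells as addresses, and finitely many of both. □

**Lemma 5.** *It is undecidable whether a given pattern covers some heap.*

*Proof.* Consider an instance over $g,t$ whose words have total length $l$. A word is read in a pattern by following $\delta_1$ for $g$, following $\delta_2$ for $t$, and going backwards for inverse letters. Call a pattern *suitable* if it has at most $l+3$ elements, each $r_i$ leads from $v_0$ to $v_0$, and $w$ leads from $v_0$ to a different element. The suitable patterns form a finite, computable list, up to isomorphism. By Lemma 4, it is enough to show that the instance is finitely solvable iff one of them covers some heap.

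Suppose that a suitable pattern covers $\mathfrak h$. Interpret $g$ and $t$ as the permutations of Proposition 5, acting on the right. The occurrence at $\ell$ shows that each $r_i$ fixes $\ell$ and, since $\mu$ is injective, that $w$ moves $\ell$. So the instance is solved in the symmetric group of $\mathrm{dom}(\mathfrak h)$.

Conversely, let $g,t$ solve the instance in a finite group $Q$. Let $\mathfrak h(q)=(qg,qt)$ for $q\in Q$. Let $V$ consist of $g^{-1}$, $t^{-1}$ and the values of all prefixes of the given words, with root $1$. Put $\delta_1(v)=vg$ and $\delta_2(v)=vt$ whenever these belong to $V$. This pattern is suitable, and $\mu(v)=qv$ is an occurrence of it at $q$. □

To a pattern $P$ we associate a symbolic heap $\mathsf{pat}_P(x)$. It has a variable $y_v$ for each $v\in V$, all of them bound except $y_{v_0}=x$, and its matrix is
$$\mathop{\ast}_{v\in V}\ y_v\mapsto(y_{\delta_1(v)},y_{\delta_2(v)}),$$
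with an underscore wherever $\delta_i(v)$ is undefined. Thus $\mathfrak h\models\mathsf{pat}_P(x)*\top$ iff $P$ occurs at $\mathfrak s(x)$ in $\mathfrak h$.

**Theorem 1.** *For $k\ge2$, finite bi-abduction is undecidable, even if the left-hand side is the fixed formula $A=\exists x\,.\,x\not\approx c\wedge c\mapsto(x,\dots,x)$ and the right-hand side is a symbolic heap without equalities or disequalities.*

*Proof.* Given $P$, let $B=\exists x\,.\,c\mapsto(x,x)*\mathsf{pat}_P(x)$. By Definition 2, a structure is a witness for $(A,B*\top)$ iff $\mathfrak s(c)\notin\mathrm{dom}(\mathfrak h)$, the set $\mathfrak U\setminus\{\mathfrak s(c)\}$ is nonempty, and $P$ occurs in $\mathfrak h$ at each element of this set. In that case, $P$ covers $\mathfrak h$.

Conversely, let $P$ cover $\mathfrak h$. By Proposition 5, $\mathrm{loc}(\mathfrak h)=\mathrm{dom}(\mathfrak h)$. Adding one location for $c$ to this set gives a finite universe on which $\mathfrak h$ is a witness. We conclude by Proposition 2 and Lemma 5. □

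### 5.2 Undecidability over Infinite Universes

In an infinite universe, a challenge may choose a location outside the heap, and the right-hand side needs a way of accepting such challenges. One negation provides it.

**Theorem 2.** *For $k\ge2$, infinite abduction is undecidable for wand-free existential formulae. This holds for a fixed symbolic heap on the left, and for right-hand sides that are positive except for one subformula $\neg\,x\hookrightarrow\mathbf y$.*

*Proof.* Let $C=c\mapsto(x,x)*e\mapsto(y,z)$. Given $P$, define
$$\begin{aligned}
A&=\exists x\exists y\exists z\,.\ x\not\approx c\wedge x\not\approx e\wedge C,\\
B&=\exists x\exists y\exists z\exists x'\,.\ (C*\mathsf{pat}_P(x')*\top)\wedge\big(\neg\,x\hookrightarrow(y,z)\ \vee\ C*\mathsf{pat}_P(x)*\top\big),
\end{aligned}$$
and move the quantifiers of $\mathsf{pat}_P$ to the front.

Let $\mathfrak h$ be a witness. It is nonempty, by the first conjunct of $B$. For $\ell\in\mathrm{dom}(\mathfrak h)$, consider the challenge with $x=\ell$ and $(y,z)=\mathfrak h(\ell)$. Then $x\hookrightarrow(y,z)$ holds, so $P$ occurs at $\ell$ in $\mathfrak h$. Hence $P$ covers $\mathfrak h$.

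Conversely, let $P$ cover $\mathfrak h$, and give $c,e$ distinct values outside $\mathrm{dom}(\mathfrak h)$ in an infinite universe. The first conjunct holds for every challenge. If $x\hookrightarrow(y,z)$ holds, then $x$ is an address of $\mathfrak h$, since it differs from $c$ and $e$, and so $P$ occurs at $x$. Hence $\mathfrak h$ is a witness. We conclude as in Theorem 1. □

List segments can take the place of negation, because a segment ending at $x$ has no cell at $x$. We use the following result of Gurevich and Koryakov [12] (see also [4]). Given a finite set $T$ and relations $H,V\subseteq T^2$, it is undecidable whether there is a *periodic tiling*. This is a map $\theta:\mathbb Z_q^2\to T$, for some $q\ge1$, such that $(\theta(i,j),\theta(i+1,j))\in H$ and $(\theta(i,j),\theta(i,j+1))\in V$ for all $i,j$.

**Theorem 3.** *For $k=2$, infinite abduction is undecidable for symbolic heaps with lists, even if the left-hand side has no list atom and only two bound variables.*

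*Proof.* We use free variables $a,c,e$ and $\tau_d$ for $d\in T$. Let $\Delta$ state that they are pairwise distinct, and put
$$C=c\mapsto(x,x)*e\mapsto(x,e),\qquad A=\exists x\,.\,\Delta\wedge x\not\approx c\wedge x\not\approx e\wedge C.$$
A point of the torus is represented by three consecutive list cells, which hold its tile, its right neighbour and its upper neighbour:
$$\mathsf{blk}(x,\tau,y,z,u)=\exists x'\exists x''\,.\ x\mapsto(x',\tau)*x'\mapsto(x'',y)*x''\mapsto(u,z).$$
Let $B$ be the disjunction of the following formulae, in which all variables except $a,c,e,\tau_d$ are existentially quantified:

1. $c\mapsto(x,x)*\mathsf{ls}(a,x)$;
2. $x\not\approx a\wedge\bigwedge_{d\in T}v\not\approx\tau_d\wedge C*\mathsf{ls}(a,x)*x\mapsto(u,v)*\mathsf{ls}(u,e)$;
3. for all $d_1,d_2,d_3$ with $(d_1,d_2)\in H$ and $(d_1,d_3)\in V$, and each ordering $(i,j,l)$ of $\{1,2,3\}$, writing $x_1$ for $x$:
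$$\begin{aligned}
C&*\mathsf{blk}(x_1,\tau_{d_1},x_2,x_3,u_1)*\mathsf{blk}(x_2,\tau_{d_2},\_,w,u_2)*\mathsf{blk}(x_3,\tau_{d_3},w,\_,u_3)\\
&*\mathsf{ls}(a,x_i)*\mathsf{ls}(u_i,x_j)*\mathsf{ls}(u_j,x_l)*\mathsf{ls}(u_l,e).
\end{aligned}$$

Each disjunct is rooted and has a model with exactly 11 cells. To obtain one, give $\mathsf{ls}(a,x)$ length 10 in (1) and length 8 in (2), and make all other segments empty. By Lemma 3 and Proposition 2, it remains to show that $(A,B)$ has an infinite witness iff there is a periodic tiling.

Let $\theta$ be a periodic tiling. Doubling the period if necessary, assume $q\ge2$. Give the free variables distinct values. Let $\mathfrak h$ be a list from $a$ to $e$ made of $q^2$ blocks that represent the points of the torus, with $\mathfrak s(a)$ as its only named address. Consider a challenge, in which $x$ has value $\ell$.

- If $\ell\notin\mathrm{dom}(\mathfrak h)$, then $\mathfrak h$ and the cell at $e$ form a segment from $a$ to $\ell$, so (1) holds.
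- If $\ell$ is the second or third address of a block, then (2) holds.
- If $\ell$ is the first address of a block, then this block and those of its two neighbours are pairwise distinct. So (3) holds, for the order in which they appear in the list.

Hence $\mathfrak h$ is a witness.

Conversely, let $\mathfrak h$ be a witness. Let $S$ be the set of addresses of $\mathfrak h$ whose second field is some $\mathfrak s(\tau_d)$, and call this unique $d$ their *tile*. Each $\ell\in S\cup\{\mathfrak s(a)\}$ is the value of $x$ in a challenge. For this challenge, (2) fails because of its disequalities. Disjunct (1) fails too: it leaves the cell at $\ell$ unmatched if $\ell\in S$, and the cell at $e$ unmatched if $\ell=\mathfrak s(a)$. So a disjunct (3) holds, and its three blocks lie in $\mathfrak h$.

It follows that $\mathfrak s(a)\in S$ and that each element of $S$ begins a block. The neighbours stored in these blocks define maps $R,R':S\to S$. These commute, because of the shared variable $w$. The tiles of $\ell$ and $R(\ell)$ are related by $H$, and those of $\ell$ and $R'(\ell)$ by $V$. Since $S$ is finite, there is $q\ge1$ such that $R^{2q}=R^q$ and $R'^{\,2q}=R'^{\,q}$. Taking $\theta(i,j)$ to be the tile of $R^{q+i}R'^{\,q+j}(\mathfrak s(a))$ gives a periodic tiling. □

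### 5.3 Complexity of the Decidable Cases

We reduce from *oracle-3-satisfiability*, which is NEXPTIME-complete [2]. The input is a propositional formula $\Phi(\mathbf z,\mathbf b_1,\mathbf b_2,\mathbf b_3,t_1,t_2,t_3)$, where each $\mathbf b_j=(b_{j,1},\dots,b_{j,n})$ has length $n\ge1$. The question is whether there is an *oracle*, that is, a function $f:\{0,1\}^n\to\{0,1\}$ such that
$$\Phi(\mathbf z,\mathbf b_1,\mathbf b_2,\mathbf b_3,f(\mathbf b_1),f(\mathbf b_2),f(\mathbf b_3))$$
is true for all boolean values of $\mathbf z,\mathbf b_1,\mathbf b_2,\mathbf b_3$.

We may assume that $\Phi$ is in disjunctive normal form. Indeed, add to $\mathbf z$ one variable per subformula, and replace $\Phi$ by the statement that either the variable of $\Phi$ is true or some new variable disagrees with the value computed from its arguments. This has a disjunctive normal form of polynomial size, with the same oracles.

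Intuitively, a witness stores $f$ as a decision tree. A challenge gives values to the boolean variables and claims three paths through the tree. The right-hand side says that one of the claims is false or that $\Phi$ is true.

**Lemma 6.** *From $\Phi$ one can compute in polynomial time symbolic heaps $A',B'$ such that $(A',B'*\top)$ has an infinite witness iff $\Phi$ has an oracle. Moreover, from any infinite witness one obtains an oracle $f$ and locations $\ell_v$, for $v\in\{0,1\}^{\le n}$, such that the function $w\mapsto f(vw)$ depends only on $\ell_v$ and the length of $v$, and is constant if $\ell_v\notin\mathrm{dom}(\mathfrak h)$.*

*Proof.* Let $Z$ consist of the variables in $\mathbf z,\mathbf b_1,\mathbf b_2,\mathbf b_3$, now ranging over locations, and of variables $x_{j,i}$ for $j\in[1,3]$ and $i\in[1,n]$. Take free variables $\rho,o_0,o_1$, and $c_u$ for $u\in Z$. We write $x_{j,0}$ for $\rho$ and identify $t_j$ with $x_{j,n}$. Put
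$$C=\mathop{\ast}_{u\in Z}c_u\mapsto(u,u),\qquad A=\exists Z\,.\,o_0\not\approx o_1\wedge C.$$
Let $B$ be the disjunction of the formulae $\exists Z\,\exists y_0\exists y_1\,.\,\Pi\wedge C*x\mapsto(y_0,y_1)$, for the following choices of $x$ and $\Pi$:

1. $x$ is $\rho$ and $\Pi$ is $u\not\approx o_0\wedge u\not\approx o_1$, for each $u$ in $\mathbf z,\mathbf b_1,\mathbf b_2,\mathbf b_3$;
2. $x$ is $x_{j,i-1}$ and $\Pi$ is $b_{j,i}\approx o_\beta\wedge x_{j,i}\not\approx y_\beta$, for each $j\in[1,3]$, $i\in[1,n]$ and $\beta\in\{0,1\}$;
3. $x$ is $\rho$ and $\Pi$ is a disjunct of $\Phi$, with each literal $u$ read as $u\approx o_1$ and each literal $\neg u$ as $u\approx o_0$.

The formula $A$ is anchored and the disjuncts are rooted. Each has a model with $\|Z\|+1$ cells, obtained by identifying the variables equated by $\Pi$ and keeping all others distinct. Let $A',B'$ be given by Lemma 3. By that lemma, it suffices to prove the statement for $(A,B*\top)$.

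Let $f$ be an oracle. Give the free variables distinct values. Let $\ell_\varepsilon=\mathfrak s(\rho)$, choose distinct unnamed locations $\ell_v$ for $0<|v|<n$, and let $\ell_v=\mathfrak s(o_{f(v)})$ for $|v|=n$. Define $\mathfrak h(\ell_v)=(\ell_{v0},\ell_{v1})$ for $|v|<n$. The challenges correspond to the valuations of $Z$. Consider one for which all disjuncts (1) and (2) fail. By (1), the values of $\mathbf z$ and of the $\mathbf b_j$ encode booleans. By (2) and induction on $i$, the value of $x_{j,i}$ is $\ell_v$, where $v$ consists of the first $i$ bits of $\mathbf b_j$. So $t_j$ encodes $f(\mathbf b_j)$. Since $f$ is an oracle, some disjunct (3) holds. Hence $\mathfrak h$ is a witness.

Conversely, let $\mathfrak h$ be a witness, so that $\mathfrak s(o_0)\neq\mathfrak s(o_1)$. Let $\ell_\varepsilon=\mathfrak s(\rho)$ and, for $|v|<n$,
$$(\ell_{v0},\ell_{v1})=\begin{cases}\mathfrak h(\ell_v)&\text{if }\ell_v\in\mathrm{dom}(\mathfrak h),\\(\ell_v,\ell_v)&\text{otherwise.}\end{cases}$$
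For $|v|=n$, let $f(v)=1$ iff $\ell_v=\mathfrak s(o_1)$. The stated properties of $w\mapsto f(vw)$ hold by construction.

To see that $f$ is an oracle, fix boolean values of $\mathbf z,\mathbf b_1,\mathbf b_2,\mathbf b_3$. Consider the challenge that encodes them and gives $x_{j,i}$ the value $\ell_v$, where $v$ consists of the first $i$ bits of $\mathbf b_j$. All disjuncts (1) fail. So do all disjuncts (2), because their last atom is separated from $C$ and must therefore match a cell of $\mathfrak h$. Hence some disjunct (3) holds. Since $t_j\approx o_\beta$ implies $f(\mathbf b_j)=\beta$, the corresponding disjunct of $\Phi$ is true. □

**Theorem 4.** *For every fixed $k\ge2$, the following problems are NEXPTIME-complete:*

1. *infinite bi-abduction between existential formulae;*
2. *infinite abduction with an existential left-hand side and a positive right-hand side.*

*Hardness holds for the problems $(A,B)$ and $(A,B*\top)$, respectively, where $A$ and $B$ are symbolic heaps.*

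*Proof.* The upper bounds are Lemma 2. The lower bounds follow from Lemma 6, Proposition 2 and Remark 2. □

The same reduction shows that the bound of Lemma 1 is optimal, up to the polynomial in the exponent.

**Theorem 5.** *Fix $k\ge2$. For each $q\ge1$, there are symbolic heaps $A_q,B_q$ of size polynomial in $q$ whose bi-abduction problem has an $\mathit{inf}$-solution, and such that, in every $\mathit{inf}$-solution $(X,Y)$:*

1. *if $X$ is a symbolic heap, then it has at least $2^q$ points-to atoms;*
2. *if $X$ is an existential formula, then $\mathsf{size}(X)=\Omega(2^{q/2})$.*

*Proof.* Apply Lemma 6, with $n=2q$, to the normal form of $t_1\leftrightarrow\bigwedge_{i=1}^q(b_{1,i}\leftrightarrow b_{1,q+i})$. Its only oracle is given by $f(vw)=1$ iff $v=w$, for $v,w\in\{0,1\}^q$. The $2^q$ functions $w\mapsto f(vw)$ are pairwise distinct and not constant. So the corresponding locations $\ell_v$ are distinct addresses, and every infinite witness for $(A_q,B_q*\top)$ has at least $2^q$ cells.

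Let $(X,Y)$ be a solution, and split an infinite model of $A_q*X$ into $\mathfrak g\models A_q$ and $\mathfrak h\models X$. Then $\mathfrak h$ is a witness, which gives (1). If $X$ is existential, Proposition 3 gives $\mathfrak h_0\subseteq\mathfrak h$ satisfying $X$, with at most $N(X)$ cells. This heap is disjoint from $\mathfrak g$, so it is a witness too. Hence $2^q\le N(X)=\mathcal O(\mathsf{size}(X)^2)$. □

## 6 Conclusions and Future Work

The translation into test formulae of [8] does yield a decision procedure for bi-abduction over infinite universes, and this procedure applies to all existential formulae. For $k\ge2$, its nondeterministic exponential cost is unavoidable, already for symbolic heaps without inductive predicates. No such procedure exists over finite universes, nor for abduction between arbitrary wand-free existential formulae, although entailment between such formulae is in PSPACE in both settings.

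We have not determined the exact complexity of these problems for $k=1$. We also leave open whether Theorem 3 holds for list segments whose cells carry no second pointer, and whether it has an analogue for bi-abduction.
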